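\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dual}[1]{\left\langle #1\right\rangle}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{define}{Definition}

\title{\Large\bf Limits of high-resolution corrections for convex-concave problems with H\"older continuous Hessian}
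\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Luo (arXiv:2603.07075) used an $O(s)$-resolution differential equation to design an explicit corrected scheme for bilinearly coupled saddle point problems. We study how far such corrections can go on unconstrained convex-concave problems with $L$-Lipschitz gradient, $\nu$-H\"older Hessian with constant $H$, and initial distance at most $D$. Consider any stationary rule that computes its step from the derivatives of all orders at the current point, respects orthogonal changes of variables and the exchange of the players, and does not move away from the solution of a bilinear test problem. We prove that its worst-case gradient norm after $N$ steps is $\Omega(\min\{LD,HD^{1+\nu}N^{-\nu}\})$, already in $\R^2\times\R^2$. With a normalized step size, both the corrected scheme (with weights above $1/2$) and competitive gradient descent achieve $O(LDN^{-1/2}+HD^{1+\nu}N^{-\nu})$. The two bounds match when $N^{\nu-1/2}\le HD^\nu/L\le N^\nu$. With a constant step size, the two schemes have a threshold at $\nu=1/2$. Below it, every step size fails on some problem. Above it, they converge globally, and for $HD^\nu\ge L$ the largest safe step size has order $L^{-1}(HD^\nu/L)^{-1/(2\nu)}$. In this regime we also find the best constant-step rates, up to constants for $\nu\ne1/2$ and up to a factor $\sqrt{\log N}$ for $\nu=1/2$.
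\end{abstract}

\section{Introduction}
\label{sec:intro}
Saddle point problems arise in imaging, game theory and machine learning. We consider the unconstrained problem
\begin{equation}\label{eq:minimax}
\min_{x\in\R^{n_1}}\max_{y\in\R^{n_2}}\cL(x,y),
\end{equation}
where $\cL$ is smooth, convex in $x$ and concave in $y$. Its solutions are the zeros of the monotone operator $M(z):=(\nabla_x\cL(z),-\nabla_y\cL(z))$, where $z=(x,y)$. We call $\nm{M(z)}$ the residual.

The simplest discrete-time algorithm for \eqref{eq:minimax} is gradient descent-ascent (GDA), $z^+=z-sM(z)$, which diverges on $\cL=xy$. Lu \cite{Lu} explained this by means of an ordinary differential equation (ODE). The $O(s)$-resolution ODE of GDA is $Z'=-M(Z)-\frac s2\nabla M(Z)M(Z)$, while that of the extragradient method (EGM) has the opposite sign in the second term. This suggests repairing GDA by adding terms built from the derivatives of $M$ at the current point. The present work concerns the limits of this approach.

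\subsection{Hessian-free corrections}
Write $\nabla M=S+Q$, where
\[
S(z):=\begin{bmatrix}\nabla^2_{xx}\cL(z)&O\\O&-\nabla^2_{yy}\cL(z)\end{bmatrix},\qquad
Q(z):=\begin{bmatrix}O&A(z)^\top\\-A(z)&O\end{bmatrix},\qquad A(z):=\nabla^2_{yx}\cL(z).
\]
Wang and Luo \cite[Section 4]{WL} treated $\cL=F(x)+\dual{y,Ax}-G(y)$, for which $Q$ is constant. They removed $S$ from the $O(s)$-resolution ODE of the primal-dual hybrid gradient (PDHG) method and arrived at the corrected scheme
\begin{equation}\label{eq:cpdhg}\tag{cPDHG}
z_{k+1}=z_k-sM(z_k)+s^2WQ(z_k)M(z_k),\qquad W=\diag(aI,bI).
\end{equation}
In their notation, $a=(\eta_1-2\eta_2)/2$ and $b=(\eta_1+2\theta\eta_2)/2$. They state an ergodic $O(1/k)$ rate for bilinear coupling (see Remark \ref{rem:weights} for a restriction on the weights). They also point out that Lu's earlier correction has no convergence theory for general saddle functions \cite[Remark 4.1]{WL}.

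As written above, \eqref{eq:cpdhg} makes sense for any smooth coupling, and it uses only the mixed block of the Hessian. For $a=b$ it is the symplectic gradient adjustment of \cite{SGA,GM}. A close relative is the competitive gradient descent of Sch\"afer and Anandkumar \cite{CGD}:
\begin{equation}\label{eq:cgd}\tag{CGD}
z_{k+1}=z_k-s\big(I+sQ(z_k)\big)^{-1}M(z_k).
\end{equation}
For a Lipschitz Hessian, \cite{CGD} proves linear convergence of \eqref{eq:cgd} locally, or under a uniform definiteness condition. Vyas and Azizzadenesheli \cite{CGO} analyze a weighted version. Their results concern its flow, its local behavior, diminishing step sizes under a strict coherence condition, and a variant with an extra evaluation. These results do not cover general convex-concave problems with a constant step size. For comparison, EGM has a last-iterate residual $O(N^{-1/2})$ as soon as $M$ is Lipschitz \cite{GLG}. This leads to the first question.\\
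\textit{{\bf Question 1}: does the correction survive a nonlinear coupling, and if so, with which step size and at which rate?}

\subsection{High-order corrections}
Resolution ODEs exist to every order \cite{Lu,WL}, so one may hope to gain from keeping $S$, or from terms containing $\nabla^2M,\nabla^3M$ and so on. Like consensus optimization \cite{MNG} and regularized Newton steps, all such schemes compute the step from derivatives at one point.

Two kinds of lower bounds are relevant. Golowich et al.\ \cite{GPDO} proved the bound $\Omega(N^{-1/2})$ for a class of stationary first-order methods containing EGM. Their hard problems are quadratic, so one Newton step solves them. Oracle lower bounds for high-order methods are given in \cite{Chen,Li}, and in \cite{JR} for fixed point problems. They apply to algorithms with memory and use a dimension that grows with $N$. For constrained problems with a Lipschitz Hessian, the residual bound of \cite{Li} has order $N^{-5/2}$. Neither kind of bound measures the cost of working at a single point.\\
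\textit{{\bf Question 2}: how much can be gained from corrections of arbitrary order and arbitrary form?}

\subsection{Main contributions}
Assume that $\nm{\nabla^2\cL}\le L$, that $\nabla^2\cL$ is H\"older continuous with exponent $\nu\in(0,1]$ and constant $H$, and that the initial distance to a saddle point is at most $D$. Put
\[
h:=HD^\nu/L.
\]

For {\bf Question 2}, Theorem \ref{thm:lower} gives the residual lower bound $\Omega(\min\{LD,HD^{1+\nu}N^{-\nu}\})$. It holds for every stationary one-point rule that is equivariant and stable on a bilinear test problem (Definition \ref{def:one}). The rule may use derivatives of all orders and need not be polynomial or continuous. A rescaled version holds without stability. Conversely, \eqref{eq:cpdhg} with $a,b>1/2$ and \eqref{eq:cgd} reach the residual $O(LDN^{-1/2}+HD^{1+\nu}N^{-\nu})$ with a normalized step size (Theorem \ref{thm:normalized}). The bounds match for $N^{\nu-1/2}\le h\le N^\nu$. In particular, if $\nu\le1/2$, $h\ge1$ and $N\ge h^{1/\nu}$, then no rule in this class improves on the first correction by more than a constant factor.

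For {\bf Question 1}, Theorem \ref{thm:sharp} determines the worst-case behavior of the same two schemes with the best constant step size, when $h\ge1$ and $\nu\ne1/2$. Each order in the table is both an upper and a lower bound, with constants depending only on $\nu,a,b$. The last row concerns $\mu$-strongly convex-concave problems, with $\kappa=L/\mu$.
\begin{center}
\begin{tabular}{lcc}
\toprule
&$0<\nu<1/2$&$1/2<\nu\le1$\\
\midrule
Largest step size that converges on the whole class&none&$L^{-1}h^{-1/(2\nu)}$\\[2pt]
Residual after $N\ge h^{1/\nu}$ steps&$LD\,hN^{-\nu}$&$LD\,h^{1/(2\nu)}N^{-1/2}$\\[2pt]
Steps per halving of the distance, for $h\le\kappa^{2\nu}$&$(h\kappa)^{2/(1+2\nu)}$&$h^{1/(2\nu)}\kappa$\\
\bottomrule
\end{tabular}
\end{center}
For a Lipschitz Hessian, the critical step size thus has order $1/\sqrt{LHD}$. At $\nu=1/2$, our constant-step residual bounds differ by a factor of order $\sqrt{\log N}$.

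The hard problems carry periodic orbits on regular polygons, as in the heavy-ball counterexamples of Goujaud, Taylor and Dieuleveut \cite{GTD}. Here we also prescribe all derivatives at the vertices, and we estimate the H\"older constant that this requires. The upper bounds rest on Lemma \ref{lem:remainder}, which controls the error of the frozen matrix $Q(z)$ by the monotonicity gap of the step.

\subsection{Notations and organization}
We use the Euclidean norm and the induced operator norm. Fix $L>0$ and $\nu\in(0,1]$. For $0\le\mu\le L$ and $H>0$, let $\cS_\mu(H)$ be the set of $C^2$ functions $\cL$, in any dimensions $n_1,n_2$, such that
\[
S(z)\succeq\mu I,\qquad\nm{\nabla^2\cL(z)}\le L,\qquad\nm{\nabla^2\cL(z)-\nabla^2\cL(z')}\le H\nm{z-z'}^\nu\qquad\forall\,z,z'.
\]
A problem in $\cP_\mu(H,D)$ consists of a function $\cL\in\cS_\mu(H)$, a saddle point $z^*$ and an initial point $z_0$ with $\nm{z_0-z^*}\le D$. Replacing $\cL$ by $D^{-2}\cL(z^*+D\,\cdot)$ gives $z^*=0$ and $D=1$. This preserves $\mu$, $L$ and the step size, and it changes $H$ to $HD^\nu$. We write $X\asymp Y$ if $X/Y$ lies between two positive constants. Note that for $0<u\le1$ the interval $[u/2,u]$ contains a number $2\pi/n$ with $n\in\mathbb N$.

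Section \ref{sec:lower} proves the lower bound for one-point methods. Section \ref{sec:upper} develops the Lyapunov analysis of the corrected schemes and treats the normalized step size. Constant step sizes are studied in Section \ref{sec:const}, and Section \ref{sec:con} lists the cases that remain open.

\section{A Lower Bound for One-Point Methods}
\label{sec:lower}
In this section $n_1=n_2=2$. We identify $\R^2$ with $\C$ and keep the real inner product. Put
\[
Q_0(x,y):=(y,-x),\qquad\Pi:=\{(x,\ii x):x\in\C\}.
\]
Then $\Pi$ is a complex line, and $Q_0z=\ii z$ for $z\in\Pi$. For $\omega>0$ we use the test problem
\begin{equation}\label{eq:test}
\cL_\omega(x,y):=\frac\mu2|x|^2+\omega\dual{x,y}-\frac\mu2|y|^2.
\end{equation}
Its operator is $\mu I+\omega Q_0$, which acts on $\Pi$ as multiplication by $\mu+\ii\omega$.

\subsection{The class of methods}
\begin{define}\label{def:one}
A one-point method is an iteration
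\[
z^+=z+\Psi\big(M(z),\nabla M(z),\nabla^2M(z),\dots\big),
\]
where $\Psi$ is any map such that
\begin{equation}\label{eq:equiv}
\Psi(Ug,UJU^\top,0,0,\dots)=U\Psi(g,J,0,0,\dots)
\end{equation}
for every orthogonal $U$ that preserves or exchanges the two factors of $\R^2\times\R^2$. The map $\Psi$ may depend on $\mu,L,H,D,\nu$ and the horizon $N$, but not on the iteration counter. The method is called stable if $\nm{z^+}\le\nm z$ for all $z$, on each test problem \eqref{eq:test} with $\nm{\nabla^2\cL_\omega}\le L$.
\end{define}
Condition \eqref{eq:equiv} holds for any rule expressed through $M$, its derivatives and the inner product. Since $Q=(\nabla M-\nabla M^\top)/2$, this includes \eqref{eq:cgd} and \eqref{eq:cpdhg} with $a=b$. It also includes Taylor methods of any order, consensus optimization and regularized Newton steps, with parameters that may depend on $\nm{M(z)}$. Unequal weights are covered in Section \ref{sec:const}.

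\subsection{Prescribing the derivatives on a polygon}
The next lemma changes the Jacobian of a linear operator near the vertices of a polygon, without changing its values at the vertices.

\begin{lem}\label{lem:polygon}
There is an absolute constant $C_1\ge1$ with the following property. Let $\mu,\omega\ge0$ and $\lambda\in\C$ satisfy $\epsilon:=\re\lambda-\mu>0$, and put $\Lambda:=|\lambda|+\omega$. Let $\vartheta=2\pi/n\le1$ with $n\in\mathbb N$, and let $\hat z_j=e^{\ii j\vartheta}\hat z_0$, where $\hat z_0\in\Pi$ has norm $r>0$. Then there is a $C^\infty$ function $\cL$ with $S\succeq\mu I$ and unique saddle point $0$, such that
\begin{equation}\label{eq:jet}
M(z)=\lambda\hat z_j+(\mu I+\omega Q_0)(z-\hat z_j)\qquad\text{near each }\hat z_j,
\end{equation}
and, for all $z,z'$,
\begin{equation}\label{eq:cost}
\nm{\nabla^2\cL(z)}\le C_1\Lambda,\qquad
\nm{\nabla^2\cL(z)-\nabla^2\cL(z')}\le C_1\Lambda\Big(\frac{\Lambda}{\epsilon\vartheta r}\Big)^\nu\nm{z-z'}^\nu.
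\end{equation}
\end{lem}
\begin{proof}
Fix two smooth functions on $[0,\infty)$. The function $\chi$ is nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. The function $\chi_1$ is nondecreasing, with $\chi_1=0$ on $[0,1/2]$, $\chi_1(t)=t$ on $[1,2]$ and $\chi_1=3$ on $[4,\infty)$. Let $\phi_1(x):=\chi(|x|)x$, and choose $B\ge1$ such that $\nm{\nabla_{xx}^2\dual{\phi_1(x),\phi_1(y)}}\le B$ for all $x,y$. Set
\[
\ell:=\frac{\vartheta r}{10},\qquad\delta:=\frac{\epsilon\ell}{4B\Lambda}\le\frac\ell4,\qquad\phi(x):=\delta\phi_1(x/\delta).
\]
Write $\hat z_j=(\xi_j,\ii\xi_j)$. The points $0,\xi_0,\dots,\xi_{n-1}$ have mutual distances at least $\vartheta r/2=5\ell$. Hence the closed discs of radius $2\ell$ around the $\xi_j$ are disjoint and do not contain $0$.

Define
\[
q(t):=B\Lambda\delta\,\chi_1(t/\delta)+\epsilon\big(1-\chi(t/\ell)\big)\big(t-\tfrac34\ell\big),\qquad f(x):=\int_0^{|x|}q(t)\dd t.
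\]
Both terms of $q$ are nonnegative and nondecreasing, so $f$ is convex. Moreover, $f=0$ for $|x|\le\delta/2$ and $\nabla^2f=B\Lambda I$ for $\delta\le|x|\le2\delta$. Since $3B\Lambda\delta=\frac34\epsilon\ell$, we have $q(t)=\epsilon t$ for $t\ge2\ell$. Thus, for a suitable constant $f_0$, the function $\psi(x):=f(x)-\frac\epsilon2|x|^2-f_0$ vanishes for $|x|\ge2\ell$. Let
\[
\begin{aligned}
\cL(x,y):={}&\frac{\re\lambda}2\big(|x|^2-|y|^2\big)+\im\lambda\dual{x,y}\\
&+\sum_{j=0}^{n-1}\Big[\psi(x-\xi_j)-\psi(y-\ii\xi_j)+(\omega-\im\lambda)\dual{\phi(x-\xi_j),\phi(y-\ii\xi_j)}\Big].
\end{aligned}
\]

If $x$ lies outside all the discs, then $\nabla_{xx}^2\cL=(\mu+\epsilon)I$. If it lies in the $j$-th disc, then
\[
\nabla^2_{xx}\cL=\mu I+\nabla^2f(x-\xi_j)+(\omega-\im\lambda)\nabla^2_{xx}\dual{\phi(x-\xi_j),\phi(y-\ii\xi_j)}.
\]
The last term has norm at most $B\Lambda$. It vanishes unless $\delta\le|x-\xi_j|\le2\delta$, and there the middle term equals $B\Lambda I$. Therefore $\nabla^2_{xx}\cL\succeq\mu I$. In the same way, $-\nabla^2_{yy}\cL\succeq\mu I$.

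For $|x|\le\delta/2$ we have $\nabla\psi(x)=-\epsilon x$ and $\phi(x)=x$, which gives \eqref{eq:jet}. Near the origin, $\dual{M(z),z}=\re\lambda\nm z^2$. By monotonicity, $\dual{M(z),z}>0$ for all $z\ne0$, so $0$ is the only saddle point.

Finally, $f(x)=B\Lambda\delta^2f_1(x/\delta)+\epsilon\ell^2f_2(x/\ell)$ for two fixed smooth functions $f_1,f_2$ with bounded second and third derivatives. Near any point, at most two indices $j$ contribute to the sum. Hence $\nm{\nabla^2\cL}\le C\Lambda$ and $\nm{\nabla^3\cL}\le C\Lambda/\delta$ with an absolute constant $C$. The inequality $\min\{1,t\}\le t^\nu$ now gives \eqref{eq:cost}.
\end{proof}

\subsection{Analysis of one-point methods}
A method that is fast on the test problem must make a step with a definite contraction. We build a second problem on which it repeats rotated copies of that step forever.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $N\ge1$ be an integer, and let
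\[
\omega:=c\min\{L,\,HD^\nu N^{-\nu}\},\qquad0\le\mu\le\frac{\omega}{80\sqrt N}.
\]
For every one-point method there are $R\ge D$ and a $C^\infty$ problem in $\cP_\mu\big(H(D/R)^\nu,R\big)$ on $\R^2\times\R^2$, with a unique saddle point, such that
\begin{equation}\label{eq:lower}
\nm{z_k-z^*}\ge\frac R{81},\qquad\nm{M(z_k)}\ge\frac{\omega R}{81},\qquad0\le k\le N.
\end{equation}
If the method is stable, then one can take $R=D$.
\end{thm}
\begin{proof}
The matrix $J:=\mu I+\omega Q_0$ commutes with the rotations $z\mapsto e^{\ii t}z$. It also commutes with the orthogonal map $(x,y)\mapsto(-\ii y,\ii x)$, whose set of fixed points is $\Pi$. By \eqref{eq:equiv}, for $g\in\Pi\setminus\{0\}$ we therefore have
\begin{equation}\label{eq:beta}
\Psi(g,J,0,\dots)=-\frac{\beta}{\omega}\,g,
\end{equation}
where $\beta\in\C$ depends only on $\nm g$.

Run the method on $\cL_\omega$ from a point $z_0\in\Pi$ of norm $D/18$. For small $c$ this problem lies in $\cP_\mu(H,D)$. If $\nm{z_k}\ge D/36$ for all $k\le N$, then \eqref{eq:lower} holds with $R=D$. Otherwise, before the norm first falls below $D/36$, there is an iterate $z\in\Pi$ with
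\[
\nm z\ge\frac D{36},\qquad\frac{\nm{z^+}^2}{\nm z^2}\le4^{-1/N}\le1-\frac3{4N}.
\]
Put $g:=(\mu+\ii\omega)z$, and write the number in \eqref{eq:beta} as $\beta=\beta_1-\ii\beta_2$. Then $z^+=(1-\beta(\mu/\omega+\ii))z$. It follows that $0<|\beta|\le2$ and
\[
2\beta_2\ge|\beta|^2+\frac3{4N}-\frac{2\mu|\beta|}\omega\ge\frac{|\beta|^2}2+\frac3{4N}-\frac{2\mu^2}{\omega^2}.
\]
By the bound on $\mu$, we obtain
\begin{equation}\label{eq:beta2}
4\beta_2\ge|\beta|^2+\frac1N.
\end{equation}

Choose $\vartheta=2\pi/n\in[|\beta|/8,|\beta|/4]$ and set $\lambda:=\omega(1-e^{\ii\vartheta})/\beta$. As $\vartheta\le1/2$, we have $\omega/9\le|\lambda|\le\omega/4$ and $\sin\vartheta\ge0.9\,\vartheta$. By \eqref{eq:beta2}, also $|\beta_1|(1-\cos\vartheta)\le|\beta|^2\vartheta/8\le\beta_2\vartheta/2$. Consequently,
\[
\re\lambda=\frac\omega{|\beta|^2}\big(\beta_1(1-\cos\vartheta)+\beta_2\sin\vartheta\big)
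\ge\frac{\omega\beta_2}{20|\beta|}\ge\frac\omega{80}\Big(|\beta|+\frac1{N|\beta|}\Big)\ge\frac\omega{40\sqrt N}\ge2\mu.
\]
Thus $\epsilon:=\re\lambda-\mu\ge\frac12\re\lambda$, and $\epsilon\vartheta\ge\omega/(1280N)$.

Apply Lemma \ref{lem:polygon} with $\hat z_0:=g/\lambda$. The radius satisfies $4\nm z\le r\le18\nm z$. Hence $R:=\max\{D,r\}$ satisfies $R/9\le r\le R$. For a stable method we have $\nm z\le D/18$, and so $R=D$. Since $\Lambda\le2\omega$, the two constants in \eqref{eq:cost} are at most $2C_1\omega$ and $C\omega N^\nu R^{-\nu}$, with an absolute constant $C$. For small $c$ they are at most $L$ and $H(D/R)^\nu$.

By \eqref{eq:jet}, the input of $\Psi$ at $\hat z_j$ is $(e^{\ii j\vartheta}g,J,0,\dots)$. By \eqref{eq:beta}, the method maps $\hat z_j$ to $(1-\beta\lambda/\omega)\hat z_j=\hat z_{j+1}$. Started at $\hat z_0$, it stays at distance $r\ge R/9$ from the saddle point, with residual $|\lambda|r\ge\omega R/81$.
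\end{proof}

Solving the condition on $\mu$ for $N$ gives the following consequence.
\begin{coro}\label{coro:strong}
Let $\mu>0$ and $\kappa=L/\mu$. To guarantee $\nm{z_k-z^*}<D/81$ on the smooth problems in $\cP_\mu(H,D)$, a stable one-point method needs $\Omega\big(\min\{\kappa^2,(h\kappa)^{2/(1+2\nu)}\}\big)$ steps.
\end{coro}

\begin{rem}
The rescaling in Theorem \ref{thm:lower} preserves $\mu$, $L$ and $h$. Hence stability is not needed to rule out bounds on $\nm{M(z_N)}/D$ that hold for all $D$ at fixed $h$. On the same classes, EGM has residual $O(LDN^{-1/2})$ and needs $O(\kappa)$ steps per halving of the distance \cite{GLG,Azizian}. For $\nu<1/2$, a second evaluation of $M$ thus gives better exponents than all derivatives at the first point.
\end{rem}

\section{The $O(s)$-Correction under Nonlinear Coupling}
\label{sec:upper}
\subsection{Correction in continuous time}
The scheme \eqref{eq:cpdhg} is the explicit Euler discretization of
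\begin{equation}\label{eq:ode}
Z'=-M(Z)+sWQ(Z)M(Z).
\end{equation}
In the strongly convex-concave case, this ODE converges at a rate that involves neither $H$ nor $\nu$. The computation is similar to the one in \cite[Theorem 1]{CGO}.

\begin{prop}\label{prop:ode}
Let $\cL\in\cS_\mu(H)$, $a,b>0$ and $sL\max\{a,b\}\le2$. Every solution of \eqref{eq:ode} satisfies $\nm{M(Z(t))}\le e^{-\mu t/2}\nm{M(Z(0))}$.
\end{prop}
\begin{proof}
Since $Q^\top=-Q$ and $S^2\preceq LS$, we have
\[
\begin{aligned}
\frac12\frac{\mathrm d}{\mathrm dt}\nm M^2&=-\dual{SM,M}+s\dual{SM,WQM}-s\dual{QM,WQM}\\
&\le-\dual{SM,M}+\frac s4\dual{SM,WSM}\le-\frac12\dual{SM,M}\le-\frac\mu2\nm M^2.
\end{aligned}
\]
Integration gives the claim.
\end{proof}

\subsection{A remainder estimate}
To pass to discrete time we must bound $M(z')-M(z)-Q(z)(z'-z)$. We split this vector into two parts. One is a difference of gradients of a convex function. The other is the gradient of a nonnegative function, to which the argument behind Glaeser's inequality \cite{Glaeser} applies.

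\begin{lem}\label{lem:remainder}
Let $\cL\in\cS_0(H)$. For two points $z,z'$, put $\Delta:=z'-z$ and $m:=\dual{M(z')-M(z),\Delta}$. Then
\[
M(z')-M(z)=Q(z)\Delta+u+v,
\]
where, for every vector $\zeta$ and every $\sigma\ge0$,
\begin{align}
\nm u^2&\le2Lm,\label{eq:u1}\\
\dual{u,\zeta}&\le m+\tfrac12\dual{S(z)\zeta,\zeta}+\tfrac12H\big(\nm\Delta+\nm\zeta\big)^\nu\nm\zeta^2,\label{eq:u2}\\
\sigma\nm v&\le m+2H\nm\Delta\sigma^{1+\nu}.\label{eq:v}
\end{align}
\end{lem}
\begin{proof}
Write $z=(x,y)$, $z'=(x',y')$ and $\Delta=(\Delta_x,\Delta_y)$. Define
\[
\begin{aligned}
f(\xi,\eta):={}&\cL(\xi,y')-\cL(x',\eta),\\
\psi(\xi,\eta):={}&\big[\cL(\xi,y)+\dual{\nabla_y\cL(\xi,y),\Delta_y}-\cL(\xi,y')\big]
+\big[\cL(x',\eta)-\cL(x,\eta)-\dual{\nabla_x\cL(x,\eta),\Delta_x}\big].
\end{aligned}
\]
The function $f$ is convex, and both brackets in $\psi$ are nonnegative. Direct differentiation gives
\[
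\nabla f(z')=M(z'),\qquad\nabla\psi(z)=M(z)+Q(z)\Delta-\nabla f(z).
\]
So the decomposition holds with $u:=\nabla f(z')-\nabla f(z)$ and $v:=-\nabla\psi(z)$.

Let $B_f(p,q):=f(p)-f(q)-\dual{\nabla f(q),p-q}\ge0$. Since $f(z')=0$, we have
\[
B_f(z,z')=f(z)+\dual{M(z'),\Delta},\qquad\psi(z)=-f(z)-\dual{M(z),\Delta}.
\]
These two nonnegative numbers add up to $m$, so each is at most $m$. It follows that
\[
\dual{u,\zeta}=B_f(z,z')+B_f(z+\zeta,z)-B_f(z+\zeta,z')\le m+B_f(z+\zeta,z).
\]
As $\nabla^2f\preceq LI$, the choice $\zeta=u/L$ gives \eqref{eq:u1}. On the segment from $z$ to $z+\zeta$ we also have $\nabla^2f\preceq S(z)+H(\nm\Delta+\nm\zeta)^\nu I$, which gives \eqref{eq:u2}.

Next, observe that
\[
\nabla_\xi\psi=\int_0^1\big[A(\xi,y)-A(\xi,y+t\Delta_y)\big]^\top\Delta_y\dd t,\qquad
\nabla_\eta\psi=\int_0^1\big[A(x+t\Delta_x,\eta)-A(x,\eta)\big]\Delta_x\dd t.
\]
Thus $\nabla\psi$ is $\nu$-H\"older with constant $2H\nm\Delta$, and
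\[
0\le\psi(z+\zeta)\le m-\dual{v,\zeta}+2H\nm\Delta\nm\zeta^{1+\nu}.
\]
Taking $\zeta$ of length $\sigma$ in the direction of $v$ proves \eqref{eq:v}.
\end{proof}

\subsection{Correction in discrete time}
From now on, \emph{the corrected scheme} means either \eqref{eq:cpdhg} with fixed $a,b>1/2$, or \eqref{eq:cgd}. In the second case we set $a=b=1$ and $W=I$. Let
\[
\gamma:=\min\{1,\,2a-1,\,2b-1\}>0.
\]

\begin{rem}\label{rem:weights}
Some lower bound on the weights is necessary. On $\cL=xy$, the iteration matrix of \eqref{eq:cpdhg} has determinant $1+(1-a-b)s^2+abs^4$. For positive weights with $a+b\le1$, its spectral radius exceeds one for every $s>0$. Such weights are allowed in \cite[Theorem 4.2]{WL}, for example $\theta=1$, $\eta_1=1/2$, $\eta_2=1/8$, so that statement needs a further restriction. The proof there omits a factor $s$ when the Euler step is substituted. We do not use that theorem. The weights $a=2/3$, $b=5/6$ of the experiments in \cite{WL} satisfy our assumption.
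\end{rem}

Our Lyapunov functions contain the shifted point $z+sWM(z)$, familiar from regularized Newton dynamics \cite{AS}, and a weighted residual, as in last-iterate analyses such as \cite{GTG}. The weight $t$ in the following estimate is free, so the estimate serves both step size rules.

\begin{lem}\label{lem:step}
There are $c_0\in(0,1)$ and $C_0\ge1$, depending only on $a,b$, with the following property. Let $\cL\in\cS_0(H)$, $M(0)=0$ and $\nm z\le2$. Let $z^+$ be obtained from $z$ by one step of the corrected scheme with step size $s>0$, and write $M=M(z)$, $M^+=M(z^+)$. Suppose that $t$ and $\varepsilon:=sHt^{-\nu}$ satisfy
\begin{equation}\label{eq:step-ass}
sL\le c_0,\qquad t\ge1/c_0,\qquad t\varepsilon^2\le c_0,\qquad\gamma ts^2\nm M^2\le16.
\end{equation}
Then
\begin{equation}\label{eq:step}
\begin{aligned}
&\nm{z^++sWM^+}^2-\nm{z+sWM}^2+\frac\gamma4ts^2\big(\nm{M^+}^2-\nm M^2\big)\\
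&\qquad\le-s\dual{M,z}-\frac\gamma2s^2\nm M^2+C_0\big(\varepsilon^2+t^{-2}\big).
\end{aligned}
\end{equation}
\end{lem}
\begin{proof}
Replacing $\cL$ by $s\cL$, we may assume $s=1$ and $L\le c_0$. Below, $c,c_1,C$ are positive constants depending only on $a,b$, and $C_K$ may also depend on a number $K\ge1$. We choose $K$ at the end, and then take $c_0\le K^{-2}$ small enough. Write $Q=Q(z)$, $S=S(z)$ and
\[
g:=\nm M,\quad p:=\dual{M,z},\quad\Delta:=z^+-z,\quad w:=\Delta+M,\quad d:=M^+-M,\quad m:=\dual{d,\Delta}.
\]
By monotonicity, $p,m\ge0$.

\emph{Step 1: two identities.} For \eqref{eq:cpdhg} we have $w=WQM=-WQ(\Delta-w)$, and for \eqref{eq:cgd} we have $w=-Q\Delta$. Put $\iota=1$ in the first case and $\iota=0$ in the second. Take $u,v$ from Lemma \ref{lem:remainder} with $z'=z^+$. Then
\begin{equation}\label{eq:w}
w=W(e-d),\qquad e:=u+v+\iota Qw.
\end{equation}
For small $c_0$ we have $\nm w\le CLg\le g$ and $\nm\Delta\le2g$. Hence $\nm d\le2Lg$, and $\nm e\le CLg$ by \eqref{eq:w}.

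By \eqref{eq:w}, $z^++WM^+=(z+WM)-M+We$. Therefore
\begin{equation}\label{eq:dist}
\begin{aligned}
&\nm{z^++WM^+}^2-\nm{z+WM}^2\\
&\quad=-2p-\dual{(2W-I)M,M}+2\dual{e,Wz}+2\dual{We,(W-I)M}+\nm{We}^2\\
&\quad\le-2p-\tfrac34\gamma g^2+2\dual{e,Wz}.
\end{aligned}
\end{equation}
Since $M=W(e-d)-\Delta$, we also have
\[
\nm{M^+}^2-g^2=-2m-\dual{(2W-I)d,d}+2\dual{d,We}\le-2m-\frac\gamma2\nm d^2+C\nm e^2.
\]
Now $\nm w^2\le C(\nm d^2+\nm e^2)$, and \eqref{eq:u1} gives $\nm e^2\le6Lm+3\nm v^2+3L^2\nm w^2$. For small $c_0$ this yields
\begin{equation}\label{eq:res}
\nm{M^+}^2-g^2\le-m-c\nm w^2+C\nm v^2.
\end{equation}
Let $\cD:=p+g^2+tm+t\nm w^2$. By \eqref{eq:dist} and \eqref{eq:res}, the left side of \eqref{eq:step} is at most
\begin{equation}\label{eq:mid}
-p-\frac\gamma2g^2-c_1\cD+2\dual{u+v+\iota Qw,Wz}+Ct\nm v^2.
\end{equation}
We bound the error terms one by one, using
\begin{equation}\label{eq:holder}
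H\sigma^\nu=\varepsilon(t\sigma)^\nu\le\varepsilon\max\{1,t\sigma\}\qquad\forall\,\sigma\ge0.
\end{equation}

\emph{Step 2: the terms with $v$.} They are at most $CY$, where $Y:=\nm v(1+t\nm v)$. Apply \eqref{eq:v} with $\sigma=K(1+t\nm v)/t$ and multiply by $t/K$. As $t\sigma\ge1$, \eqref{eq:holder} gives
\[
Y\le\frac{tm}K+4Kg\varepsilon(1+t\nm v)^2\le\frac{tm}K+4Kg\varepsilon(1+2tY).
\]
By \eqref{eq:step-ass}, $tg\varepsilon\le4\sqrt{c_0/\gamma}$. So $8Ktg\varepsilon\le1/2$ for small $c_0$, and
\begin{equation}\label{eq:err-v}
Y\le2\cD/K+8K\varepsilon g.
\end{equation}

\emph{Step 3: the term with $u$.} We have $p=\int_0^1\dual{S(rz)z,z}\dd r$, with a nonnegative integrand. Since $K^2/t\le1$, we may restrict the integral to $[1-K^2/t,1]$. This gives
\[
\dual{Sz,z}\le\frac{tp}{K^2}+4H\Big(\frac{2K^2}t\Big)^\nu\le\frac{tp}{K^2}+C_K\varepsilon.
\]
The matrix $S$ is block diagonal and positive semidefinite, so $\dual{SWz,Wz}\le C\dual{Sz,z}$. Apply \eqref{eq:u2} with $\zeta=(K/t)Wz$, multiply by $t/K$ and use \eqref{eq:holder}. We obtain
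\begin{equation}\label{eq:err-u}
\dual{u,Wz}\le\frac{tm}K+\frac{CK}t\dual{Sz,z}+\frac{C_K\varepsilon}t(1+tg)\le\frac{C\cD}K+C_K\varepsilon\Big(g+\frac1t\Big).
\end{equation}

\emph{Step 4: the term with $Qw$.} The block structure of $Q$ gives $|\dual{Qw,Wz}|=|\dual{w,QWz}|\le C\nm w\nm{Qz}$. Apply Lemma \ref{lem:remainder} again, now with $z'=0$, for which the gap equals $p$. Using \eqref{eq:u1}, and \eqref{eq:v} with $\sigma=K\nm w$, we find
\[
\nm w\nm{Qz}\le\nm w\big(g+\sqrt{2Lp}\big)+\frac pK+4\varepsilon\nm w\big(1+Kt\nm w\big).
\]
By \eqref{eq:step-ass}, we have $\nm w\le\sqrt{\cD/t}\le\sqrt{\cD}/K$ and $\varepsilon\le c_0\le K^{-2}$. Together with $\nm w\le g$, this gives
\begin{equation}\label{eq:err-w}
|\dual{Qw,Wz}|\le C\cD/K+C\varepsilon g.
\end{equation}

By \eqref{eq:err-v}, \eqref{eq:err-u}, \eqref{eq:err-w} and Young's inequality, the last two terms of \eqref{eq:mid} add up to at most $C\cD/K+C_K(\varepsilon^2+t^{-2})$. Choosing $K\ge C/c_1$ proves \eqref{eq:step}.
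\end{proof}

We first apply Lemma \ref{lem:step} to a step size that depends on the current residual.

\begin{thm}\label{thm:normalized}
There is $C_2>0$, depending only on $a,b$, such that the following holds. For an integer $N\ge1$, put
\[
\ell:=\frac4{\sqrt{\gamma N}},\qquad G:=C_2\big(LDN^{-1/2}+HD^{1+\nu}N^{-\nu}\big).
\]
Run the corrected scheme with step size $s_k=\ell D/\nm{M(z_k)}$ if $\nm{M(z_k)}>G$, and $s_k=0$ otherwise. Then $s_kL\le1$, and $\nm{M(z_N)}\le G$ for every problem in $\cP_0(H,D)$.
\end{thm}
\begin{proof}
Assume $z^*=0$ and $D=1$. Let $\alpha>0$ be a sufficiently small constant depending on $a,b$, and take $C_2=16/(\alpha\gamma)$. Then
\[
L\ell\le\alpha G,\qquad H\ell^{2\nu}\le\alpha G,\qquad s_kL\le\alpha.
\]
Write $g_k=\nm{M(z_k)}$. The iteration is stationary once $g_k\le G$. Suppose, for a contradiction, that $g_k>G$ for all $k\le N$. Then $G<g_0\le L$, so $\ell\le\alpha$. Define
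\[
\cE_k:=\nm{z_k+s_kWM(z_k)}^2-\frac{\gamma G}{2g_k}.
\]
We have $\cE_k\ge-1/2$ and $\cE_0\le3/2$. It is enough to prove that
\begin{equation}\label{eq:claim}
\cE_{k+1}\le\cE_k-\gamma\ell^2/4\qquad\text{whenever }k<N\text{ and }\cE_k\le3/2,
\end{equation}
because induction then gives $\cE_N\le3/2-4<-1/2$.

If $\cE_k\le3/2$, then $\nm{z_k}\le\sqrt2+C\ell\le2$ and $g_k\le2L$. Also $\nm{z_{k+1}-z_k}\le2\ell$ and $g_{k+1}\le2g_k$. Put
\[
\bar t:=\frac G{g_k\ell^2},\qquad\text{so that}\qquad\frac1{2\alpha\ell}\le\bar t\le\frac1{\ell^2}.
\]
The change of step size contributes
\[
\begin{aligned}
&\nm{z_{k+1}+s_{k+1}WM(z_{k+1})}^2-\nm{z_{k+1}+s_kWM(z_{k+1})}^2\\
&\qquad\le C|s_{k+1}-s_k|\,g_{k+1}\le\frac{Cs_k^2}\ell\,|g_{k+1}^2-g_k^2|\le\frac\gamma8\bar ts_k^2\,|g_{k+1}^2-g_k^2|.
\end{aligned}
\]
The concavity of $r\mapsto-r^{-1/2}$ gives
\[
\frac{\gamma G}{2g_k}-\frac{\gamma G}{2g_{k+1}}\le\frac\gamma4\bar ts_k^2\big(g_{k+1}^2-g_k^2\big).
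\]
Let $t=3\bar t/2$ if $g_{k+1}\ge g_k$, and $t=\bar t/2$ otherwise. Then $\cE_{k+1}-\cE_k$ is at most the left side of \eqref{eq:step} with $s=s_k$. Moreover,
\[
\frac1t\le4\alpha\ell,\qquad ts_k^2g_k^2\le\frac32,\qquad
\varepsilon\le\frac{\ell H}{g_k}\Big(\frac{2g_k\ell^2}G\Big)^\nu\le\frac{2H\ell^{1+2\nu}}G\le2\alpha\ell,\qquad t\varepsilon^2\le6\alpha^2.
\]
So Lemma \ref{lem:step} applies, and $\cE_{k+1}-\cE_k\le-\gamma\ell^2/2+20C_0\alpha^2\ell^2$. For small $\alpha$ this proves \eqref{eq:claim}.
\end{proof}

\begin{coro}\label{coro:minimax}
Let $N^{\nu-1/2}\le h\le N^\nu$. Then, with absolute constants,
\[
\inf\,\sup\,\nm{M(z_N)}\asymp HD^{1+\nu}N^{-\nu}.
\]
Here the infimum is over stable one-point methods, and the supremum is over the $C^\infty$ problems in $\cP_0(H,D)$ on $\R^2\times\R^2$. This order is attained by \eqref{eq:cgd} and by \eqref{eq:cpdhg} with $a=b=1$, with the step size of Theorem \ref{thm:normalized}.
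\end{coro}
\begin{proof}
Both schemes are one-point methods. On \eqref{eq:test} with $\mu=0$, they multiply $\nm z^2$ by $(1+s^2\omega^2)^{-1}$ and by $1-s^2\omega^2+s^4\omega^4$, respectively. As $s\omega\le1$, both are stable. The assumption on $h$ means $LDN^{-1/2}\le HD^{1+\nu}N^{-\nu}\le LD$. The claim now follows from Theorems \ref{thm:lower} and \ref{thm:normalized}.
\end{proof}

\section{Sharp Rates for Constant Step Sizes}
\label{sec:const}
We now keep $s$ fixed, as in \cite{WL,CGD}.

\subsection{Global convergence}
\begin{thm}\label{thm:const}
There is $c>0$, depending only on $a,b$, such that the following holds. Let $N\in\mathbb N\cup\{\infty\}$ and $t_k:=k+(sL)^{-2}$, and assume
\begin{equation}\label{eq:cond}
sL\le c,\qquad s^2H^2D^{2\nu}\Big(t_0^{1-2\nu}+\sum_{0\le k<N}t_k^{-2\nu}\Big)\le c.
\end{equation}
On every problem in $\cP_0(H,D)$, the corrected scheme satisfies, for all finite $k\le N$,
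\begin{equation}\label{eq:const}
\nm{z_k-z^*}\le2D,\qquad\nm{M(z_k)}\le\frac{4D}{s\sqrt{\gamma t_k}},\qquad\sum_{0\le j<k}\dual{M(z_j),z_j-z^*}\le\frac{2D^2}s.
\end{equation}
If \eqref{eq:cond} holds with $N=\infty$, then $z_k$ converges to a saddle point.
\end{thm}
\begin{proof}
Assume $z^*=0$ and $D=1$. Put $\varepsilon_k:=sHt_k^{-\nu}$ and
\[
\cE_k:=\nm{z_k+sWM(z_k)}^2+\frac\gamma4(t_k-1)s^2\nm{M(z_k)}^2.
\]
Since $\nm{M(z_0)}\le L$, we have $\cE_0\le3/2$ for small $c$. If $\cE_k\le2$, then
\[
\gamma t_ks^2\nm{M(z_k)}^2\le16,\qquad\nm{z_k}\le\sqrt2+Ct_0^{-1/2}\le2.
\]
For $k<N$ we also have $t_k\varepsilon_k^2\le c$, because
\[
t_k^{1-2\nu}=(t_0+k)t_k^{-2\nu}\le t_0^{1-2\nu}+\sum_{j<k}t_j^{-2\nu}.
\]
Hence Lemma \ref{lem:step} applies with $t=t_k$, and it gives
\begin{equation}\label{eq:fejer}
\cE_{k+1}\le\cE_k-s\dual{M(z_k),z_k}+C_0\big(\varepsilon_k^2+t_k^{-2}\big).
\end{equation}
The last terms sum to at most $C_0(c+2c^2)\le1/2$. By induction, $\cE_k\le2$ for all $k\le N$. This proves the first two bounds in \eqref{eq:const}, and summing \eqref{eq:fejer} proves the third.

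Let $N=\infty$. By \eqref{eq:const}, the iterates are bounded, and each cluster point is a saddle point within distance $3D$ of $z_0$. After dividing $c$ by $9$, the argument above applies to any cluster point in place of $z^*$, with $3D$ in place of $D$. By \eqref{eq:fejer}, the corresponding sequence $\cE_k$ converges. Subtracting these sequences for two cluster points $z',z''$ shows that
\[
\nm{z_k+sWM(z_k)-z'}^2-\nm{z_k+sWM(z_k)-z''}^2
\]
converges. Along two subsequences, this quantity tends to $-\nm{z'-z''}^2$ and to $\nm{z'-z''}^2$. Hence $z'=z''$.
\end{proof}

\begin{rem}
Let $(\bar x_k,\bar y_k)$ be the average of $z_0,\dots,z_{k-1}$. By convexity, the last bound in \eqref{eq:const} gives $\cL(\bar x_k,y^*)-\cL(x^*,\bar y_k)\le2D^2/(sk)$. For $\nu>1/2$, condition \eqref{eq:cond} holds with $N=\infty$ for small $s$. The ergodic rate $O(1/k)$ considered in \cite{WL} then extends to nonlinear coupling.
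\end{rem}

\subsection{Periodic orbits}
For the rest of this section, assume $h\ge1$. For real $N\ge N_0:=h^{1/\nu}$, define
\[
\rho_N:=\Big(\frac{N_0}N\Big)^{\min\{\nu,1/2\}},\qquad
\tau_N:=\frac1{\rho_N\sqrt N}=\begin{cases}h^{-1}N^{\nu-1/2},&\nu\le1/2,\\ N_0^{-1/2},&\nu\ge1/2.\end{cases}
\]
Note that $\rho_N\le1$ and $\tau_N\le N_0^{-1/2}\le1$.

\begin{lem}\label{lem:cycle}
Let $C_3:=\max\{20,16C_1\}$. Assume $N\ge N_0$, $C_3^3\tau_N\le sL\le2$ and $0\le\mu\le L/(N\tau_N)$. Then there is a $C^\infty$ problem in $\cP_\mu(H,D)$ on $\R^2\times\R^2$ on which \eqref{eq:cgd} and \eqref{eq:cpdhg}, with arbitrary weights, are periodic and satisfy
\[
\nm{z_k-z^*}=D,\qquad\nm{M(z_k)}\ge\frac{\rho_NLD}{4C_3}\qquad\forall\,k\ge0.
\]
\end{lem}
\begin{proof}
Write $\tau=sL$. Put $u:=\tau\rho_N/C_3$ if $\nu<1/2$, and $u:=\tau/C_3$ otherwise. Choose $\vartheta=2\pi/n\in[u/2,u]$ and set $\lambda:=(1-e^{\ii\vartheta})/s$. Then $\vartheta/(2s)\le|\lambda|\le\vartheta/s$ and $\re\lambda\ge0.45\,\vartheta^2/s$. Since
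\[
\vartheta^2\ge\frac{\tau^2\rho_N^2}{4C_3^2}\ge\frac{C_3\tau}{4N\tau_N}\ge5s\mu,
\]
we have $\epsilon=\re\lambda-\mu\ge\vartheta^2/(4s)$.

Apply Lemma \ref{lem:polygon} with $\omega=0$ and $r=D$. The Hessian is bounded by $C_1u/s\le L$, and its H\"older constant is at most
\[
\frac{4C_1\vartheta^{1-2\nu}}{sD^\nu}\le\frac{16C_1u^{1-2\nu}}{sD^\nu}.
\]
If $\nu<1/2$, then $u\ge N^{-1/2}$, so $u^{1-2\nu}\le uN^\nu=\tau h/C_3$. If $\nu\ge1/2$, then $u\ge N_0^{-1/2}$, so $u^{1-2\nu}\le uN_0^\nu=\tau h/C_3$. In both cases the H\"older constant is at most $Lh/D^\nu=H$.

By \eqref{eq:jet}, $Q(\hat z_j)=0$. Both schemes therefore map $\hat z_j$ to $(1-s\lambda)\hat z_j=\hat z_{j+1}$. The residual along this orbit is $|\lambda|D\ge uD/(4s)\ge\rho_NLD/(4C_3)$.
\end{proof}

\begin{rem}
For $\mu=0$, the operator in Lemma \ref{lem:cycle} is constant near each vertex. The orbit therefore survives any further correction whose terms all contain a derivative of $M$ as a factor. For $\mu>0$ and $sL\max\{a,b\}\le2$, the corrected ODE \eqref{eq:ode} converges exponentially on the problem of Lemma \ref{lem:cycle}, by Proposition \ref{prop:ode}, although its discretization cycles.
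\end{rem}

\subsection{The threshold $\nu=1/2$}
For $\mu>0$, let $T^*$ be the infimum of all $T\ge1$ for which some constant step size guarantees
\begin{equation}\label{eq:linear}
\nm{z_k-z^*}\le4D\cdot2^{-k/T}\qquad\text{for all }k\text{ and all problems in }\cP_\mu(H,D).
\end{equation}

\begin{thm}\label{thm:sharp}
Consider \eqref{eq:cpdhg} with $a,b>1/2$, or \eqref{eq:cgd}, with a constant step size $s$. Assume $h=HD^\nu/L\ge1$. All constants below depend only on $\nu,a,b$.
\begin{itemize}
\item[(i)] If $\nu<1/2$, then for every $s>0$ the scheme fails to converge on some problem in $\cP_0(H,D)$. If $\nu>1/2$, then it converges on every such problem when $sL\le ch^{-1/(2\nu)}$, and it fails on some problem when $sL\ge Ch^{-1/(2\nu)}$.
\item[(ii)] If $\nu\ne1/2$ and $N\ge h^{1/\nu}$ is an integer, then
\[
\inf_{s>0}\ \sup_{\cP_0(H,D)}\nm{M(z_N)}\asymp LD\Big(\frac{h^{1/\nu}}N\Big)^{\min\{\nu,1/2\}}.
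\]
For $\nu=1/2$ the lower bound remains valid, and the upper bound holds with the extra factor $\sqrt{2+\ln N}$.
\item[(iii)] If $\nu\ne1/2$, $\kappa=L/\mu$ and $h\le\kappa^{2\nu}$, then $T^*\asymp T_\nu$, where
\[
T_\nu:=(h\kappa)^{2/(1+2\nu)}\quad\text{for }\nu<1/2,\qquad T_\nu:=h^{1/(2\nu)}\kappa\quad\text{for }\nu>1/2.
\]
\end{itemize}
\end{thm}
\begin{proof}
Write $\tau=sL$. If $\tau\ge2$, take $\cL=L(x^2-y^2)/2$ and $\nm{z_0}=D$. Then $z_k=(1-\tau)^kz_0$, so the scheme does not converge and the residual stays at least $LD$. We may thus assume $\tau<2$ in all lower bounds.

We next check \eqref{eq:cond}. The left side of its second inequality equals
\[
(\tau^2N_0)^{2\nu}+\tau^2h^2\sum_{0\le k<N}t_k^{-2\nu}.
\]
Let $\tau\le1$, so that $t_k\ge k+1$. If $\nu>1/2$, the second term is at most a constant times the first, even for $N=\infty$. If $\nu<1/2$, it is at most $C\tau^2h^2N^{1-2\nu}=C(\tau/\tau_N)^2$. If $\nu=1/2$, it is at most $(\tau/\tau_N)^2(1+\ln N)$. Hence, for a small constant $c_*$, condition \eqref{eq:cond} holds whenever
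\begin{equation}\label{eq:safe}
\tau\le c_*\tau_N\quad(\nu\ne1/2),\qquad\tau\le c_*\tau_N/\sqrt{2+\ln N}\quad(\nu=1/2).
\end{equation}

(i) Convergence for $\nu>1/2$ follows from Theorem \ref{thm:const} with $N=\infty$. Both failure statements follow from Lemma \ref{lem:cycle}. Indeed, $\tau_N=h^{-1/(2\nu)}$ for $\nu>1/2$, while $\tau_N\to0$ as $N\to\infty$ for $\nu<1/2$.

(ii) The upper bounds follow from \eqref{eq:const} with equality in \eqref{eq:safe}. For $\tau\ge C_3^3\tau_N$, the lower bound is given by Lemma \ref{lem:cycle}. For $\tau<C_3^3\tau_N$, take $\cL=\omega xy$ with $\omega=c\rho_NL$, and $\nm{z_0}=D$. The iteration matrices are $I-sQ-s^2\omega^2W$ and $(I+sQ)^{-1}$. In both cases,
\[
\nm{z_{k+1}}\ge\big(1-\nm Ws^2\omega^2\big)\nm{z_k},\qquad s^2\omega^2\le c^2C_3^6/N.
\]
For small $c$ we get $\nm{z_N}\ge D/2$, and hence $\nm{M(z_N)}\ge c\rho_NLD/2$.

(iii) The function $N\mapsto N\tau_N$ is a multiple of a power of $N$ with exponent at least $1/2$. It equals $\sqrt{N_0}\le\kappa$ at $N=N_0$, and it equals $\kappa$ at $N=T_\nu$. In particular, $T_\nu\ge N_0$.

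For the upper bound, take $N=\lceil BT_\nu\rceil$ with a large constant $B$, and $\tau=c_*\tau_N$. Then $s\mu N\ge c_*\sqrt B\ge8$. Since $\dual{M(z),z-z^*}\ge\mu\nm{z-z^*}^2$, the last bound in \eqref{eq:const} gives an index $k<N$ with $\nm{z_k-z^*}\le D/2$. Up to that index the distance is at most $2D$. Condition \eqref{eq:cond} remains true when $D$ is halved, so we can repeat the argument from $z_k$. This proves \eqref{eq:linear} with $T=N$.

For the lower bound, suppose that \eqref{eq:linear} holds. Lemma \ref{lem:cycle} with $N=T_\nu$ forces $\tau<C_3^3\tau_{T_\nu}$, that is, $s\mu<C_3^3/T_\nu$. On $\cL=\mu(x^2-y^2)/2$ we have $z_k=(1-s\mu)^kz_0$. Therefore
\[
1-\frac{C_3^3}{T_\nu}\le2^{-1/T}\le1-\frac1{2T},
\]
which gives $T\ge T_\nu/(2C_3^3)$.
\end{proof}

For $\nu<1/2$, part (iii) agrees with Corollary \ref{coro:strong}. So in the range $1\le h\le\kappa^{2\nu}$, no stable one-point method reaches the distance $D/81$ faster than the corrected scheme by more than a constant factor.

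\section{Conclusion}
\label{sec:con}
We have shown that stable, equivariant one-point methods of any order have worst-case residual $\Omega(\min\{LD,HD^{1+\nu}N^{-\nu}\})$ on convex-concave problems. The Hessian-free correction with a normalized step size attains this order when $N^{\nu-1/2}\le h\le N^\nu$. With weights above $1/2$, a constant step size that works on the whole class exists for $\nu>1/2$ and does not exist for $\nu<1/2$.

Three questions are left open. At $\nu=1/2$, we do not know whether such a constant step size exists. For $h<N^{\nu-1/2}$, we do not know whether a one-point method using the full Hessian can remove the term $LDN^{-1/2}$ from Theorem \ref{thm:normalized}. Finally, Theorem \ref{thm:lower} does not cover rules that are random or depend on the iteration counter.

\end{document}
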